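# A Threshold between Inertia and Packet Loss for Decentralized Best-Response in Target Assignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of $N$ agents, initially ignorant of each other's choices, divides a set of targets by best-response with inertia. Each agent keeps its target with probability $\epsilon$ and otherwise responds to the targets it last heard from the others. Point-to-point packets arrive independently with probability $p$. We ask how much inertia a given loss rate requires when $\epsilon,p\in(0,1)$ are fixed and $N$ grows, and find a threshold at $\epsilon+p=1$. Let $\gamma=\ln\epsilon/\ln(1-p)$. If $\epsilon+p<1$, then in every game in which $n=N^{\Omega(1)}$ agents share a nearest target, convergence takes at least $n^{\gamma-1-o(1)}$ rounds with high probability. If $\epsilon+p\ge1$ and the agents rank the $D$ contested targets consistently, the expected convergence time is at most $DN^{o(1)}$. For one target contested by everyone, the expected time is thus subpolynomial exactly when $\epsilon+p\ge1$. Below the threshold we determine its exponent to within a factor of three and to within an additive constant of one. The slowdown requires receivers to lose different packets. If all links leaving a sender fail together, consistent rankings give expected time $O(D\log N)$ for all $\epsilon,p\in(0,1)$.

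## I. Introduction

Robots that divide targets, radios that choose channels and processors that claim tasks share a difficulty: a choice pays only if nobody else makes it. Best-response with inertia resolves such conflicts without a coordinator. Agents that collide move away at random times, and the last one to remain keeps the resource.

Aydın and Eksin [1] study these dynamics over point-to-point links that fail at random. They address almost sure convergence, propose a limited protocol in which an agent reports only its most frequent action and that action's frequency, and test it on a target assignment game. A statement of almost sure convergence does not distinguish between values of the inertia probability $\epsilon$ or of the link success probability $p$. We ask how the two must be related for a large team to converge quickly. We consider the version of the limited protocol in which a report amounts to the sender's current target and lost reports are repeated.

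A repeated packet reaches everyone in $O(\log N)$ rounds, so one might expect losses to cost a logarithmic factor. However, two decay rates compete. A crowd at a target shrinks by a factor $\epsilon$ per round, while the outdated records of its departed members shrink by a factor $1-p$. If $\epsilon<1-p$, the records outlast the crowd. They drive away the last occupant, and a new crowd arrives when they fade.

We prove that for $\epsilon+p<1$ this cycle lasts polynomially long, whatever the distances, provided that polynomially many agents share a nearest target (Theorem 1). The degree is unbounded as $\epsilon$ or $p$ decreases. For consistent rankings we prove an upper bound that is subpolynomial per contested target whenever $\epsilon+p\ge1$, including the critical case (Theorem 2). For the same games, the threshold disappears if each packet is lost by all receivers or by none (Theorem 3). Section V applies the bounds to three geometries, including the random one of [1].

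### A. Related Literature

Inertial dynamics converge almost surely in weakly acyclic and potential games under suitable assumptions [2], [3], and also when beliefs are formed over a network [4]. The closest works are [1] and its precursor on target assignment [5]. Our game, link model and protocol come from [1], where speed is assessed by simulation. We know of no earlier bounds on how the convergence time of these dynamics grows with $N$ under link failures.

For log-linear learning, unreliable links have been studied through their effect on the stationary distribution [6], [7]. The effect of missing information on long-run performance is considered in [8]. Convergence times of concurrent dynamics in congestion games are bounded in [9], where agents observe current latencies. Mitzenmacher [10] showed that old information causes herding in load balancing, and Fischer and Vöcking [11] showed that slower adaptation prevents the resulting oscillations in routing. The herding idea is theirs. Here we bound the time until a finite system escapes from the oscillation for good.

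With reliable links, the contest for one target is a variant of leader election by coin flipping, which takes logarithmic time for every fixed bias [12], [13]. Our results show that under independent losses, the bias decides whether the time is subpolynomial or polynomial.

## II. Target Assignment in Random Communication Networks

### A. Notation

We fix $\epsilon,p\in(0,1)$ and write

$$q=1-p,\qquad \gamma=\frac{\ln\epsilon}{\ln q},\qquad \bar\gamma=\max\{1,\gamma\},\qquad \theta=\min\{3(\bar\gamma-1),\bar\gamma\}.$$

Thus $\gamma>1$ if $\epsilon+p<1$, and $\theta=0$ otherwise.

The letter $n$ denotes the number of agents competing for a given target, and $\ell=\ln n$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $n^{-\omega(1)}$. Asymptotic estimates are for large $n$. They are uniform over games and initial states, but may depend on fixed parameters.

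### B. Target Assignment Game

There are $N$ agents and $K\ge N$ targets. Agent $i$ is at distance $d_{ik}>0$ from target $k$. Ties are broken in a fixed order, so each agent ranks the targets strictly. If agent $i$ selects target $a_i$, its utility is $1/d_{ia_i}$ when nobody else selects $a_i$, and zero otherwise.

### C. Inertial Best-Response with Limited Communication

Agent $i$ keeps a *record* $b_{ij}(t)$ of the last target it heard from each $j\ne i$.

> **Algorithm 1.** Initially all records are blank, and $a_i(0)$ is the nearest target of $i$. In round $t=1,2,\dots$:
>
> 1. With probability $\epsilon$, agent $i$ is *inert* and $a_i(t)=a_i(t-1)$. Otherwise it *revises* and selects its nearest target outside $\{b_{ij}(t-1):j\ne i\}$.
> 2. Each link $j\to i$ succeeds with probability $p$, in which case $b_{ij}(t)=a_j(t)$. Otherwise $b_{ij}(t)=b_{ij}(t-1)$.
>
> All inertia coins and link outcomes are independent.

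**Remark 1.** This is the algorithm DFP-VL of [1] with fading constant $\rho>1/2$, uniform initial beliefs, inactive communication thresholds, and the reconstruction that puts all mass on the reported action. Indeed, for $\rho>1/2$ the most frequent action is the current one. A uniform belief scales all expected utilities equally, so it acts as a blank record.

**Remark 2.** Communication can be made voluntary without changing the process. A sender may stop transmitting to $i$ once $i$ has acknowledged a packet sent since the sender's last switch, because the omitted packets would alter no record. The acknowledgements may be lossy. The positive novelty thresholds of [1], which cap the number of retransmissions, are not covered.

The *convergence time* is

$$T=\inf\{t: a(s)=a(t)\text{ for all }s\ge t\}.$$

Almost surely every link succeeds, and every agent revises, infinitely often. Hence if $T<\infty$, each agent ends at its nearest target among those not held by others. The final profile is then a pure Nash equilibrium.

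### D. Records of a Single Target

Fix a target $k$. Let $x_j(t)$ and $y_{ij}(t)$ be the indicators of $a_j(t)=k$ and $b_{ij}(t)=k$. We call $j$ an *occupant* if $x_j=1$, and say that $i$ *records* $j$ if $y_{ij}=1$. Put

$$X(t)=\sum_jx_j(t),\qquad g_i(t)=\sum_{j\ne i}y_{ij}(t),\qquad \mu(t)=\sum_{s=1}^tpq^{t-s}X(s).$$

The view of $i$ is *clear* at time $t$ if $g_i(t)=0$. An agent that revises in round $t+1$ selects $k$ only if its view is clear at time $t$. The converse holds if $k$ is its nearest target.

Let $\mathcal F_t$ be the history through round $t$. Let $\mathcal F_t^-$ consist of $\mathcal F_{t-1}$ and the inertia coins of round $t$, so that it determines $a(t)$. The first lemma relates each agent's records to $\mu$, even though the actions depend on past link outcomes.

**Lemma 1.** *For any initial state, $0\le u<t$ and $z,m,G>0$,*

$$\mathbb P\big(g_i(t)=0,\ \mu(t)-q^{t-u}\mu(u)\ge m\mid\mathcal F_u\big)\le e^{1-m},\tag{1}$$

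$$\mathbb P\big(g_i(t)\ge G,\ \mu(t)\le m\big)\le(1+z)^{-G}e^{zm}(1+zq^t)^{g_i(0)}.\tag{2}$$

**Proof.** Take any $z\ge-1$ and put $z_s=zq^{t-s}$, with the convention $0^0=1$. Given $\mathcal F_s^-$, the $y_{ij}(s)$ are independent with means $qy_{ij}(s-1)+px_j(s)$. Since $1+a+b\le(1+a)e^b$ when $ab\ge0$ and $a\ge-1$,

$$\mathbb E\big[(1+z_s)^{g_i(s)}\mid\mathcal F_s^-\big]\le(1+z_{s-1})^{g_i(s-1)}e^{z_sp(X(s)-x_i(s))}.$$

The last factor is $\mathcal F_s^-$-measurable. Iterating gives

$$\mathbb E\big[(1+z)^{g_i(t)}e^{-zS}\mid\mathcal F_u\big]\le(1+zq^{t-u})^{g_i(u)},\qquad S=\sum_{s=u+1}^tpq^{t-s}(X(s)-x_i(s)).$$

We have $\mu(t)-q^{t-u}\mu(u)-1\le S\le\mu(t)$. Markov's inequality yields (1) with $z=-1$, and (2) with $z>0$ and $u=0$. ∎

## III. Slow Convergence when Loss Exceeds Inertia

In this section $\epsilon+p<1$. Target $k$ is the nearest target of $n\ge N^c$ agents, its *fans*, where $c>0$ is fixed. The remaining distances are arbitrary.

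Fix $0<\alpha<\gamma-1$. Choose a small $\delta\in(0,1)$ and a large integer $r$ such that

$$(1-\delta)(\gamma'-1)>\alpha,\qquad\text{where }\epsilon'=\epsilon+q^r<q,\quad\gamma'=\frac{\ln\epsilon'}{\ln q}.\tag{3}$$

Set $L=\ell/\ln(1/q)$, $L'=\lceil(1-\delta)L\rceil$ and $H=2n^\alpha$. The *age* of an occupant $m$ in round $t$ is the largest $A\le t$ such that $x_m(s)=1$ for $t-A<s\le t$.

**Definition 1.** A round $t\ge1$ is *quiet* if $\mu(t)\le\sqrt\ell$ and $X(t)\le r$. A quiet round is a *blockade* if the ages of its occupants sum to at least $L'$.

Convergence requires a blockade. We show that any other quiet round attracts a crowd (Lemma 2), and that an agent rarely has a clear view when $\mu$ is large (Lemma 3). The first blockade must therefore be built almost entirely by inertia, which is unlikely (Lemma 4).

**Lemma 2 (herding).** *W.o.p., every quiet round $t\le H$ that is not a blockade satisfies $X(t+1)\ge n^{\delta/2}$. In that case, any $L'$ consecutive rounds up to $H$ contain at most $4/\delta+1$ such rounds.*

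**Proof.** Let $G=\ell/\sqrt{\ln\ell}$. A quiet round $t$ has $\mu(t-1)\le\sqrt\ell/q$. Apply (2) with $z=\ell^{1/4}$ and $g_i(0)=0$. It shows that w.o.p. $g_i(t-1)\le G$ for all agents $i$ and all quiet $t\le H$.

Next fix $t\le H$, a set $J$ of at most $r$ agents, and integers $1\le A_m\le t$ for $m\in J$ with $\sum A_m<L'$. Call a fan $i\notin J$ *uninformed* if, for every $m\in J$, the link $m\to i$ succeeds in round $t-A_m$ and fails in rounds $t-A_m+1,\dots,t-1$. The success is not required when $t-A_m=0$.

These events are independent over $i$, and each has probability at least $p^rn^{\delta-1}$. There are polynomially many choices of $t$, $J$ and $(A_m)$. By a Chernoff bound, w.o.p. every choice has at least $p^rn^\delta/2$ uninformed fans.

Apply this to the actual occupants and ages in a quiet round $t$ that is not a blockade. We obtain at least $p^rn^\delta/2$ fans that, at time $t-1$, record at most $G$ agents, none of which is an occupant in round $t$. The existence of such fans is an $\mathcal F_t^-$-measurable event.

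Each such fan selects $k$ in round $t+1$ if it hears in round $t$ from all agents it records, hears from no occupant, and then revises. Given $\mathcal F_t^-$, these events are independent and have probability at least $p^Gq^r(1-\epsilon)=n^{-o(1)}$. A second Chernoff bound proves the first claim.

For $1\le v\le\delta L/4$ we then have $\mu(t+v)\ge pq^{v-1}n^{\delta/2}>\sqrt\ell$. These rounds are not quiet, which proves the second claim. ∎

**Lemma 3 (few clear views).** *W.o.p., for every agent $i$, any $L'$ consecutive rounds up to $H$ contain at most $\ell^{3/4}$ rounds with $g_i(t)=0$ and $\mu(t)>\sqrt\ell$.*

**Proof.** By (1), w.o.p. $g_i(t)=0$ implies $\mu(t)\le\ell^2$ for all $i$ and $t\le H$. Suppose that this holds and the claim fails. Put $w=\lceil2\ln\ell/\ln(1/q)\rceil$ and $h=\lceil\ell^{2/3}\rceil$. Among the offending rounds we can choose $t_0<\dots<t_h$ with gaps at least $w$. Then for $1\le a\le h$,

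$$g_i(t_a)=0,\qquad\mu(t_a)-q^{t_a-t_{a-1}}\mu(t_{a-1})\ge\sqrt\ell-1.$$

For a fixed agent and fixed times, repeated use of (1) bounds the probability of this by $e^{(2-\sqrt\ell)h}$. There are at most $NH(L')^h$ choices, so the total is $\exp(-\Omega(\ell^{7/6}))$. ∎

**Lemma 4 (blockades are rare).** *The probability of a blockade by round $H$ tends to zero.*

**Proof.** Set $\xi_m(v)=1$ if either of the following holds, and $\xi_m(v)=0$ otherwise:

- agent $m$ is inert in round $v+1$;
- $X(v)>r$, and all links from other occupants to $m$ fail in round $v$.

The variables $\xi_m(v)$ are $\mathcal F_{v+1}^-$-measurable. Given $\mathcal F_v^-$, they are independent over $m$ and have means at most $\epsilon'$.

Assume the conclusions of Lemmas 2 and 3, and let $t\le H$ be the first blockade. Choose distinct occupants $m_1,\dots,m_h$, with $h\le r$, and positive integers $A_a$ not exceeding their ages, with $\sum A_a=L'$. Put $s_a=t-A_a+1$. Let $\nu_a$ be the rank of $m_a$, by index, among the occupants of round $s_a$. Since $pq^{A_a-1}X(s_a)\le\mu(t)\le\sqrt\ell$,

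$$\nu_a\le\sqrt\ell\,q^{-A_a}/p.\tag{4}$$

Let $E_a$ be the set of $v\in[s_a,t-1]$ with $\xi_{m_a}(v)=0$. For such $v$, agent $m_a$ revised in round $v+1$ and stayed, so $g_{m_a}(v)=0$. It therefore heard from no other occupant in round $v$, and $\xi_{m_a}(v)=0$ forces $X(v)\le r$. Thus either $\mu(v)>\sqrt\ell$, or $v$ is quiet and not a blockade. Lemmas 2 and 3 give $|E_a|\le2\ell^{3/4}$.

We take a union bound over the data $t$, $h$ and $(A_a,\nu_a,E_a)_{a\le h}$. By (4), their number is at most

$$H\,r\,(L')^r(\sqrt\ell/p)^r\,q^{-L'}(L'+1)^{2r\ell^{3/4}}=Hq^{-L'}n^{o(1)}.$$

Fix the data and reveal the process round by round. The occupant of rank $\nu_a$ in round $s_a$ is determined by $\mathcal F^-_{s_a}$. We discard the outcome as soon as one of these agents fails to exist or two of them coincide. Otherwise the data require at least $L'-r(2\ell^{3/4}+1)$ distinct variables $\xi_{m_a}(v)$ to equal one, and each is specified by $\mathcal F_v^-$. This has probability at most $(\epsilon')^{L'}n^{o(1)}$. The total is at most

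$$H(\epsilon'/q)^{L'}n^{o(1)}=n^{\alpha-(1-\delta)(\gamma'-1)+o(1)},$$

which tends to zero by (3). ∎

**Theorem 1.** *Let $\epsilon+p<1$, and fix $c>0$ and $0<\alpha<\gamma-1$. If $n\ge N^c$ agents have the same nearest target, then Algorithm 1 satisfies*

$$\mathbb P(T\le n^\alpha)\to0\qquad\text{as }N\to\infty,$$

*uniformly over all such games.*

**Proof.** Suppose $T\le n^\alpha$. Almost surely the final profile has exactly one agent at $k$, because two occupants would separate and a fan would take a vacant target. In round $t=T+\lceil\ell^2\rceil\le H$, this agent has age at least $L'$. Also $X(t)=1$ and $\mu(t)\le1+Nq^{\ell^2}\le2$. Thus $t$ is a blockade, and Lemma 4 applies. ∎

The proof shows where the two rates meet. A crowd that leaves few records after $A$ rounds had at most about $q^{-A}$ members, and each of them stays that long with probability about $\epsilon^A$.

## IV. Upper Bounds on the Convergence Time

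### A. Consistent Rankings and Contests

Our upper bounds concern games in which conflicts can be resolved in a fixed order.

**Assumption 1 (consistent rankings).** *Each agent $i$ has a shortlist consisting of its $s_i$ nearest targets, for some $s_i\ge1$. Call a target contested if it is on at least two shortlists, and private if it is on exactly one.*

1. *Each shortlist contains a private target or has at least $N$ members.*
2. *There are $D\ge1$ contested targets, and they have an order that agrees with each agent's ranking of the contested targets on its shortlist.*

For example, if all agents rank the targets alike, the assumption holds with $D=N$.

A *contest* is the Markov chain $(x_j,y_{ij})$ of $n$ agents, each of which, on revising, occupies the target if and only if its view is clear. Its initial state is arbitrary. It is *locked* if there is exactly one occupant, that occupant's view is clear, and all other agents record it. A locked contest stays locked with the same occupant. The *load* of a state is $X+\max_ig_i$. We write

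$$\sigma=\max\{\epsilon,q\},\qquad B_0=\exp(\ell^{1/5}),$$

so that $\epsilon=\sigma^{\bar\gamma}$.

### B. Independent Link Failures

Every occupant has a small chance of locking the contest (Lemma 5). We therefore show that almost linearly many occupants appear often enough. This takes two stages (Lemmas 6 and 7), which are proved in the Appendix.

**Lemma 5 (locking).** *From any state with $X$ occupants, the contest is locked within $O(\ell)$ rounds with probability at least $Xn^{-\bar\gamma-o(1)}$.*

**Proof.** Let $W=\lceil\ln(n\ell^3)/\ln(1/\sigma)\rceil$. Fix an occupant $j$ and condition on its being inert for $W$ rounds. For $i\ne j$, wait successively, in distinct rounds, for a success of $j\to i$, a revision by $i$, and a success of $i\to j$. From then until round $W$, agent $i$ records $j$, is not an occupant, and is not recorded by $j$.

Each awaited event has probability at least $1-\sigma$ per round. So the sequence is unfinished with probability at most $W^2\sigma^{W-2}=O(1/(n\ell))$. By a union bound over $i$, agent $j$ has locked the contest at time $W$ with conditional probability at least $1/2$.

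These events are disjoint for different $j$. Their total probability is at least $X\epsilon^W/2=Xn^{-\bar\gamma-o(1)}$. ∎

**Lemma 6 (a small crowd).** *From any state, with probability at least $n^{-o(1)}$, within $\ell^3$ rounds the contest either is locked or visits a state with at least $B_0$ clear views and load at most $\ell^3$.*

**Lemma 7 (a large crowd).** *From any state with at least $B_0$ clear views and load at most $\ell^3$, with probability at least $n^{-2(\bar\gamma-1)-o(1)}$ the contest reaches a state with $n^{1-o(1)}$ occupants within $O(\ell)$ rounds.*

**Theorem 2.** *Under Assumption 1, Algorithm 1 satisfies*

$$\mathbb E\,T\le D\,N^{\theta+o(1)}.$$

*In particular, $\mathbb E\,T\le DN^{o(1)}$ if $\epsilon+p\ge1$.*

**Proof.** Consider first a contest. By Lemmas 6, 7 and 5, applied in that order, it is locked from any state within $2\ell^3$ rounds with probability at least $n^{-3(\bar\gamma-1)-o(1)}$. Also, by Lemma 8(i) in the Appendix, an occupant appears within $O(\ell^2)$ rounds with probability bounded away from zero. Lemma 5 then gives the alternative bound $n^{-\bar\gamma-o(1)}$. By repetition, the expected locking time is at most $n^{\theta+o(1)}$.

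For bounded $n$ the expectation is bounded, because a lock is reachable in two rounds from every state. Let all links succeed in both rounds, let everyone be inert in the first, and choose the revisions in the second so that there is one occupant. Hence the bound $N^{\theta+o(1)}$ holds for all $n\le N$.

Now consider the game. By induction on time, agents select only targets on their shortlists, and nobody records another agent at its own private target. Take the contested targets in their common order. The *contenders* for $k$ are the agents that have $k$ on their shortlist, have no nearer private target, and have not locked an earlier target. Targets without contenders are skipped.

Suppose the earlier contests are locked. Every target that a contender for $k$ prefers to $k$ is one it has lost, and it records the winner there forever. Non-contenders do not select $k$ from now on. Once every link has succeeded again, which takes $O(\log N)$ expected rounds, no record places them at $k$. From then on the contenders for $k$ form a contest, and its winner stays at $k$ forever.

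An agent that wins no contest cannot have lost $N$ of them, since different contests have different winners. It therefore has a private target. At its first revision after the last lock, it takes the nearest such target permanently. Summing the expected durations proves the theorem. ∎

### C. Common Link Failures

We now keep the law of each link and change only the dependence between receivers.

**Theorem 3.** *Modify Algorithm 1 so that, in each round, the links leaving an agent all succeed with probability $p$ and otherwise all fail, independently over senders and rounds. Under Assumption 1, $\mathbb E\,T=O(D\log N)$ for all fixed $\epsilon,p\in(0,1)$.*

**Proof.** By the reduction in Theorem 2, it suffices to lock a contest of $n\ge2$ agents in $O(\log n)$ expected rounds. All receivers now hold the same record $y_j$ of agent $j$. Let $Y=\sum_jy_j$. Call $j$ *active* if $x_j=1$ or $y_j=1$, and let $M$ be the number of active agents. Put $c_1=\min\{\epsilon p,q\}$ and $c_2=(1-\epsilon)p$.

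If $Y=0$, the next state has $Y\ge1$ with probability at least $c_2$. If $Y\ge1$, fix $j$ with $y_j=1$. In the next round:

- inactive agents stay inactive;
- each active agent other than $j$ becomes inactive with probability at least $c_2$, by revising and transmitting successfully;
- each active agent is recorded with probability at least $c_1$, independently, so $Y$ becomes zero with probability at most $(1-c_1)^M$.

Run the chain until $Y=0$ or $M\le m_0$, where $m_0\ge1$ is a constant. Until then, $\max\{M-1,0\}$ contracts in expectation by a factor $1-c_2$ per round. So this takes $O(\log n)$ expected rounds. The expected time spent at each value of $M$ is at most $1/c_2$. The probability of stopping with $Y=0$ is therefore at most $\sum_{m>m_0}(1-c_1)^m/c_2$, which is below $1/2$ for large $m_0$.

Finally, suppose $y_j=1$ and $M\le m_0$. Let the next packet of $j$ be lost while all other active agents become inactive. Then let $j$ revise and transmit successfully. This locks the contest and has probability at least $qc_2^{m_0+1}$. Repeating these attempts proves the claim. ∎

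Under common failures, the last outdated record acts as a reservation: it deters everyone except the agent it describes. Under independent failures, the agents do not agree on which record is the last.

## V. Examples

### A. A Single Contested Target

Space $N$ agents equally on the unit circle. Put one target at the origin, and one at radius $3$ in the direction of each agent. The origin is everyone's nearest target, and each agent's second choice is private. Theorems 1 and 2 apply with $n=N$ and $D=1$.

**Corollary 1.** *In this game, $\mathbb E\,T\le N^{o(1)}$ if and only if $\epsilon+p\ge1$. If $\epsilon+p<1$, then*

$$N^{\gamma-1-o(1)}\le\mathbb E\,T\le N^{\min\{3(\gamma-1),\,\gamma\}+o(1)}.$$

### B. A Common Depot

Let $K=N$, and let all agents share one location. Even with perfect links, at least $N-1$ rounds are needed, because only the nearest vacant target can become occupied in a round. Theorem 2 gives $\mathbb E\,T\le N^{1+o(1)}$ for $\epsilon+p\ge1$, so in this range losses cost at most a subpolynomial factor. For $\epsilon+p<1$, the expected time lies between $N^{\gamma-1-o(1)}$ and $N^{1+\theta+o(1)}$.

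### C. Random Positions

In the experiments of [1], $K=N$ and the agents' positions are independent standard Gaussian vectors in the plane. The targets have independent uniform angles and uniform radii in $[15,20]$.

**Corollary 2.** *For these positions, if $\epsilon+p<1$ and $\alpha<\frac23(\gamma-1)$, then Algorithm 1 satisfies $\mathbb P(T\le N^\alpha)\to0$.*

**Proof.** Let $h=N^{-2/3}\ln N$, and divide the plane into $\lceil h^{-1/2}\rceil$ equal sectors. The expected number of targets of radius at most $15+h$ in a sector is $\Theta(\ln^{3/2}N)$. So with probability $1-o(1)$ every sector contains one, and also at least $N/2$ agents lie at radius at most $2$.

By the law of cosines, an agent at radius $s\le2$ is within distance $15-s+Ch$ of such a target in its sector, for an absolute constant $C$. Its nearest target thus has radius at most $15+Ch$. With probability $1-o(1)$ there are $O(Nh)$ such targets. One of them is then the nearest target of $\Omega(1/h)=N^{2/3-o(1)}$ agents, and Theorem 1 applies. ∎

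**Remark 3.** The limited-communication runs in [1] use $p=0.6$ with $\epsilon=0.3$ or $0.1$. These values give $\gamma\approx1.31$ and $2.51$, both on the slow side of the threshold. Those runs have $N=20$ and active communication thresholds, so our asymptotic bounds do not describe them directly.

## VI. Conclusion

We bounded the convergence time of inertial best-response in target assignment when agents report their current targets over independently failing links. If the loss probability exceeds the inertia probability, one sufficiently popular target causes a polynomial delay. Otherwise, under consistent rankings, each contested target takes subpolynomial time. This suggests choosing $\epsilon\ge1-p$ in large teams.

We have not determined the exact exponent below the threshold. In particular, our lower bound for the common depot is superlinear only for $\gamma>2$. Upper bounds without Assumption 1, and bounds for protocols that transmit full empirical frequencies, are also not addressed here.

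## Appendix

A *script* prescribes the occupants in a sequence of rounds. Passing a script through the actual link outcomes defines scripted records. These equal the true records for as long as the contest follows the script.

### A. Proof of Lemma 6

Call an agent *restless* if revising would change its occupancy. That is, it is an occupant whose view is not clear, or a non-occupant whose view is clear. Let $R=\lceil\sqrt\ell\rceil$ and $c_0=\min\{\epsilon,1-\epsilon,p\}$. If fewer than $R$ agents are restless, then any prescribed subset of them is exactly the set of movers in the next round with probability at least $c_0^R$.

*Step 1: obtaining $R$ restless agents.* By Lemma 8 below, w.o.p. some view is clear at a time between $\ell^2$ and $2\ell^2+2$, and the load is then at most $\ell^3$.

Suppose that at this time $X=1$ and nobody is restless. The occupant then stays alone, with a clear view, until somebody becomes restless. If this lasts $\lceil\ell^2\rceil$ rounds, all links have succeeded and the contest is locked. Thus w.o.p., at some time in $[\ell^2,4\ell^2]$, either the contest is locked, or its load is at most $\ell^3$ and it has $X\ne1$ or a restless agent.

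From the first such state, unless it is locked, we prescribe the following moves. We stop as soon as at least $R$ agents are restless.

1. If $X=1$, one restless agent moves, so that $X\in\{0,2\}$.
2. If $X\ge2$, nobody moves for one round, and each of $\min\{X,R\}$ chosen occupants hears from another occupant. Unless we stop, $X<R$ and all occupants are restless. In the next round exactly these agents move.
3. Now $X=0$. Nobody moves for $\lceil\ell^{1/4}\rceil$ rounds, during which each of $R$ chosen agents hears from every agent it records. These $R$ agents are then restless.

At most one new occupant appears, so the load stays below $3\ell^3$. The link event in item 3 fails with probability at most $3R\ell^3q^{\ell^{1/4}}=o(1)$. Since coins and links are independent, the whole prescription has probability at least $c_0^{O(R\ell^{1/4})}=n^{-o(1)}$.

*Step 2: making many views clear at once.* Let $u$ be the time just reached, and designate $R$ restless agents $m_1,\dots,m_R$. If at least $B_0$ views are clear, we skip to the last paragraph of the proof. Otherwise, the set $O$ of undesignated occupants in round $u+1$ has size at most $B_0+3\ell^3\le2B_0$.

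Let $w=2\lceil3\ell^{1/5}/\ln(1/\sigma)\rceil$, so that $\sigma^{w/2}\le B_0^{-3}$. With probability $1-o(1)$, every member of $O$ revises in one of the rounds $u+2,\dots,u+w/2+1$. Fix coins of the undesignated agents with this property.

For $2\le h\le R$, define a script on rounds $u+1,\dots,u+w+1$:

- each member of $O$ is an occupant in round $u+1$ and leaves at its first later revision;
- $m_1,\dots,m_h$ are occupants in rounds $u+1,\dots,u+w$;
- there are no other occupants.

Let $\lambda_h(t)$ be the expected number of undesignated agents whose scripted view is clear at time $t$.

For an undesignated agent $i$, the probability of a clear view at time $u+v$, $1\le v\le w$, is a product over senders. Passing from $h$ to $h+1$ changes only the factor of $m_{h+1}$. It changes from $1-q^vy$ to $q^v(1-y)$, where $y=y_{im_{h+1}}(u)\in\{0,1\}$. Hence

$$\lambda_{h+1}(u+v)\le q\,\lambda_h(u+v).$$

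For each $v$, only $O(\ell^{1/5})$ values of $h$ can therefore have $\lambda_h(u+v)\in[1/\ell,2B_0]$. Over all $v\le w$ this excludes $O(\ell^{2/5})<R-1$ values. Fix a value $h$ that is not excluded.

Consider the scripted view of an undesignated agent at time $u+w+1$. At most $3B_0$ undesignated agents could be recorded in it, each with probability at most $q^{w/2}$. All records of designated agents are erased in the last round with probability at least $p^R$. Thus

$$\lambda_h(u+w+1)\ge(n-R)p^R/2>2B_0.$$

Let $\tau>u$ be the first time with $\lambda_h(\tau)>2B_0$. With probability $1-o(1)$, the links satisfy all of the following.

- No undesignated scripted view is clear at a time strictly between $u$ and $\tau$. The expected number of such views is at most $w/\ell$.
- At least $B_0$ scripted views are clear at time $\tau$. This follows from a Chernoff bound, because different receivers are independent.
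- Each of $m_1,\dots,m_h$ hears from another of them in rounds $u+1,\dots,u+w$. This fails with probability at most $Rq^w$.

Now prescribe the coins of the designated agents. In round $u+1$ they take the values that the script requires, which is possible because these agents are restless. Afterwards all are inert, except that $m_1,\dots,m_h$ revise in round $u+w+1$. This has probability at least $c_0^{R(w+1)}=n^{-o(1)}$, independently of the links. On these events, induction on time shows that the contest follows the script through round $\tau$.

Altogether, with probability at least $n^{-o(1)}$ the contest is locked, or has at least $B_0$ clear views, at a time in $[\ell^2,\ell^3]$. By Lemma 8(ii), also requiring load at most $\ell^3$ in the second case removes probability only $n^{-\omega(1)}$. ∎

### B. Proof of Lemma 7

The idea is that a few occupants keep everyone else out until the outdated records have faded, and then leave together.

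Number the next round $0$. With probability $1-o(1)$, its set $O$ of occupants has size $B\ge(1-\epsilon)B_0/2$. Condition on such an $O$. Define

$$A_1=\max\{v\in\mathbb Z:B\sigma^v\ge\ell^2\},\qquad A=A_1+\Big\lceil\frac{4\ln\ell}{\ln(1/\sigma)}\Big\rceil.$$

Let $r$ be the least integer with $\sigma^{rA_1}\le1/(n\ell^2)$. Then

$$A_1=\Omega(\ell^{1/5}),\qquad A=O(\ell),\qquad r=O(\ell^{4/5}),\qquad B\sigma^A=O(\ell^{-2}).$$

Since $\sigma^{A_1}\ge\ell^2/n$, we also have

$$r\ge2,\qquad\sigma^{rA_1}\ge n^{-2}.\tag{5}$$

Fix $J\subset O$ with $|J|=r$. Condition on the members of $J$ being inert in rounds $1,\dots,A$ and revising in round $A+1$. Consider the script in which each member of $O$ leaves at its first revision after round $0$, and nobody enters. Each of the following properties of the script and its records has probability $1-o(1)$.

*(a) All of $O\setminus J$ have left by round $A$.* This fails with probability at most $B\epsilon^A=o(1)$.

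*(b) No agent outside $J$ has a clear view at any time $0\le v\le A$.* Fix $i\notin J$ and $m\in O\setminus(J\cup\{i\})$. Agent $i$ records $m$ at time $v$ if the link $m\to i$ succeeds in round $0$ and then fails $v$ times. It also does so if $m$ is inert for $v$ rounds and the link succeeds in round $v$. So $m$ is recorded with probability at least $p\sigma^v$, independently over $m$.

For $v\le A_1$, the view is therefore clear with probability at most $e^{-p\ell^2/2}$. For each of the $O(\ln\ell)$ remaining times, a clear view requires never having heard from $J$ since round $0$. This has probability at most $q^{rA_1}\le1/(n\ell^2)$. A union bound proves (b).

*(c) No member of $J$ has a clear view at time $A$.* Since $r\ge2$, this fails with probability at most $rq^A=o(1)$.

*(d) At time $A$, at least $n/2$ agents record nobody outside $J$.* For a given agent, the expected number of recorded agents outside $O$ is at most $\ell^3q^A$. A member of $O\setminus J$ is erased by a revision followed by a successful packet, so it is recorded with probability at most $A\sigma^{A-1}$. The total expectation is at most $\ell^3q^A+BA\sigma^{A-1}=o(1)$, and Markov's inequality proves (d).

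On (a)–(c), the contest follows the script through round $A+1$, and $X(A+1)=0$. Each agent in (d) hears from all other members of $J$ in round $A+1$, and revises in round $A+2$, with probability at least $p^r(1-\epsilon)$. These events are independent of each other and of (a)–(d). Hence, with conditional probability $1-o(1)$,

$$X(A+2)\ge(1-\epsilon)p^rn/4=n^{1-o(1)}.$$

By (a), $J$ is exactly the set of members of $O$ that are inert in all of rounds $1,\dots,A$. The successful events for different $J$ are therefore disjoint. Their total probability is at least

$$\frac12\binom Br\epsilon^{Ar}(1-\epsilon)^r\ \ge\ \frac12\Big(\frac{(1-\epsilon)B\epsilon^A}{r}\Big)^r\ \ge\ (\epsilon/\sigma)^{rA_1}\,\ell^{-O(r)}.$$

The last step uses $B\sigma^{A_1}\ge1$ and $\epsilon^{A-A_1}=\ell^{-O(1)}$. Finally, $\epsilon/\sigma=\sigma^{\bar\gamma-1}$ and $\ell^{-O(r)}=n^{-o(1)}$. By (5), the bound is at least $n^{-2(\bar\gamma-1)-o(1)}$. ∎

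### C. Technical Result

**Lemma 8.** *From any initial state of a contest, the following hold w.o.p.*

*(i) For every integer $0\le s\le\ell^3$, some view is clear at a time in $[s,s+\lceil\ell^2\rceil]$, and every link succeeds in $(s,s+\lceil\ell^2\rceil]$.*

*(ii) At every time in $[\ell^2,\ell^3]$ at which some view is clear, the load is at most $\ell^3$.*

**Proof.** (i) W.o.p., every agent revises in the first half of each interval $(s,s+\lceil\ell^2\rceil]$, and every link succeeds in its second half. Suppose no view is clear in $[s,s+\lceil\ell^2\rceil]$. Then the target is vacant throughout the second half. All views are therefore clear at its end, a contradiction.

(ii) By (1), w.o.p. each such time $t$ has $\mu(t)\le\ell^2$, and hence $X(t)\le\ell^2/p$. Apply (2) with $z=1$, $m=\ell^2$ and $G=\ell^3/2$, noting that $(1+q^t)^n\le e$ for $t\ge\ell^2$. It shows that w.o.p. $\max_ig_i(t)\le\ell^3/2$ at all these times. ∎
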